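\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Optimal Distributed Feature Screening via\\ Multiscale Sketching of Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the screening of $p$ features from $N$ observations held in $m$ segments. Li, Li, Xia and Xu showed, under exponential moments, that their aggregated estimator of the marginal correlations $\omega_j$ has uniform error $O(N^{-\tau})$ for $\tau<1/2$. We propose a one-round estimator that uses shared randomness and sends $O(\log N)$ bits per feature and segment. It satisfies the same bound for all of their measures under second moments only. For distance correlation and other squared-norm measures, its error is of order $\sqrt{\omega_j\log p/N}+\log p/N$ for every $m$, and sure screening extends to signals $N^{-\tau}$ with any $\tau<1$. The aggregated estimator cannot achieve this. We prove an improved bound for it with an additional term $\sqrt{m\log p}/N$, and show that this term is sharp. We also determine the minimax uniform error for $\sqrt{\omega_j}$, over the class of squared-norm measures, among all one-round protocols with $b\ge1$ bits per feature and segment. When $m$ is polynomial in $N$ and $m\ge(\log p)^{11}$, its order is $\{(\log p/N)(1+\log m/b)\}^{1/2}$.

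\medskip
\noindent{\it Key words}: Feature screening; Divide-and-conquer; Distance correlation; Communication constraint; Minimax rate; Sure screening property.
\end{abstract}

\section{Introduction}\label{sec1}

When a dataset has far more features than can be modeled jointly, a common first step is to rank them by a marginal correlation with the response and to discard the weak ones. \citet{FL} used Pearson correlation for this purpose. \citet{Zhu} introduced the model-free SIRS index, and \citet{LZZ} used distance correlation (DC). \citet{MKR} adapted DC screening to heavy tails by truncation. These methods assume that all observations are available in one place.

For $N$ observations divided among $m$ segments, \citet{LLXX} proposed aggregated correlation screening (ACS). They write the correlation $\omega_j$ of the $j$th feature as a function of a few estimable parameters, average local U-statistics for each parameter, and substitute the averages. Under exponential moment conditions, their main theorem gives the resulting estimator $\widetilde\omega_j$ a bound of the form
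\begin{equation}\label{old}
P\Big(\max_{1\le j\le p}|\widetilde\omega_j-\omega_j|\ge cN^{-\tau}\Big)\le \eta p\exp(-N^{1-2\tau}/\eta),\qquad 0<\tau<1/2,
\end{equation}
whatever the value of $m$. Sure screening follows for signals above $\sqrt{\log p/N}$. The journal version adds a mean squared error bound, and \citet{Qin} carry the approach to federated classification.

Bound (\ref{old}) does not describe what pooled data can achieve for small $\omega_j$, which is the case that matters in screening. Up to normalization, DC is the squared norm of a mean in a Hilbert space \citep{Lyons}. From pooled data such a mean can be estimated within $\sqrt{\log p/N}$ under second moments \citep{Minsker,MONK}, so signals of order $\log p/N$ are detectable. Averaging local statistics loses accuracy in this range: \citet{CP} showed that it multiplies the variance of a degenerate U-statistic by $m$. Sending the local Hilbert-valued means avoids the loss, but for DC each mean is as large as the local data.

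In this paper we recover the centralized accuracy with short messages and any number of segments. We call the procedure multiscale correlation screening (MCS). The results are as follows.
\begin{enumerate}
\item MCS satisfies (\ref{old}) for all measures treated by \citet{LLXX}, with second moments in place of exponential moments. For DC and other squared-norm measures, its error is of order $\sqrt{\omega_j\log p/N}+\log p/N$. Sure screening then holds for all $\tau<1$, provided $\log p=o(N^{1-\tau})$.
\item For every smooth nonnegative measure, ACS itself obeys a bound sharper than (\ref{old}). The bound contains the additional term $\sqrt{m\log p}/N$, which cannot be removed. Hence no analysis of ACS can give the guarantee of MCS.
\item The accuracy of MCS is optimal even among centralized methods. Over the class of squared-norm measures, and for $m$ polynomial in $N$, its $O(\log N)$ bits per feature and segment are optimal too. We obtain the minimax rate for each budget with no logarithmic gap, allowing all features to be encoded jointly.
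\end{enumerate}

Several ingredients come from earlier work. Estimating a squared norm by random projections and a median of means goes back to \citet{AMS}. The closest construction is that of \citet{BS}, who estimate a collision probability by sharing a hash function within groups of users of one fixed size. We use all group sizes at once and choose among them in the manner of \citet{Lepski}. Our rounding follows \citet{QSGD}. Shared projections and second-moment lower bounds were used for distributed Gaussian testing by \citet{ACT} and \citet{SVZ}, and the trace bound in our Lemma \ref{lem2} is a form of an inequality of \citet{BHO}. Logarithmic costs of covering many scales have been found for unknown smoothness \citep{CW,SVZ} and for data streams \citep{BZ}. In our problem the cost comes from the unknown size of the signal.

Section \ref{sec2} describes the procedure and gives examples. Section \ref{sec3} states the results, and Section \ref{sec4} discusses their limits. All proofs are in the Appendix.

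\section{Methodology}\label{sec2}

\subsection{Feature screening with distributed data}

Let $(Y_i,X_{i1},\dots,X_{ip})$, $i=1,\dots,N$, be independent copies of $(Y,X_1,\dots,X_p)$, with $N\ge3$. They are held in $m$ segments of size $n=N/m$. Let $\cM$ index the features on which the conditional law of $Y$ depends, and put $d=|\cM|$ and $Z_j=(Y,X_j)$. A screening rule estimates a correlation measure $\omega_j\ge0$ of the law of $Z_j$ and keeps the features whose estimates reach a threshold $\gamma$.

ACS starts from a representation $\omega_j=g(\theta_j)$ with $\theta_j=(\theta_{j,1},\dots,\theta_{j,s})$. Each $\theta_{j,h}$ is the mean of a symmetric real kernel $\hat\theta_{j,h}$ of at most $k$ independent copies of $Z_j$. Let $\bar U_{j,h}$ be the average over the segments of the local U-statistics with this kernel. The ACS estimator and retained set are
\[
\widetilde\omega_j=g(\bar U_{j,1},\dots,\bar U_{j,s}),\qquad \widetilde\cM=\{j:\widetilde\omega_j\ge\gamma\}.
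\]

\subsection{Multiscale correlation screening}\label{sec22}

We take norms as the components. Suppose that
\begin{equation}\label{form}
\omega_j=\{f(\nu_{j,1},\dots,\nu_{j,s})\}^{\alpha},\qquad \nu_{j,h}=\|EW_{j,h}\|,\qquad \alpha\in\{1,2\}.
\end{equation}
Here $f\ge0$ is known, and $W_{j,h}$ is a known function of at most $k$ independent copies of $Z_j$ with values in a separable Hilbert space. We call $\omega_j$ a \emph{squared-norm measure} when $\alpha=2$.

The procedure uses two devices. A \emph{Gaussian projection} is $G(x)=\sum_i\xi_i\langle x,e_i\rangle$, where $(e_i)$ is an orthonormal basis and the $\xi_i$ are independent standard normals. It is generated from randomness shared by the segments and independent of the data. The \emph{random rounding} $[x]_\rho$ moves $x$ to one of the two adjacent points of $\rho\mathbb Z$ without bias, so its variance is at most $\rho^2/4$. All roundings are independent.

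Fix one component and drop the indices $j,h$. Let $r=\lfloor n/k\rfloor\ge1$. Segment $l$ forms $r$ independent copies of $W$ from disjoint $k$-tuples and computes their mean $A_l$. Let $\rho_l$ be the smallest number of the form $2^i/\sqrt r$, $i=0,1,\dots$, that is at least $\|A_l\|$.

The only tuning parameter is an integer $T$ with $1\le T\le mr$. Suppose first that $m\ge T$. Let $q$ be the largest power of two not exceeding $m/T$, and put $u=1/(qr)$. Form $T$ disjoint groups of $q$ segments, and perform Steps 1--3 in each group.
\begin{enumerate}
\item For each $K=1,2,4,\dots,q/2$, divide the group into $K$ equal blocks and give each block an independent Gaussian projection $G$. Segment $l$ sends $[G(A_l)]_{\rho_l}$. The center splits each block into two halves, averages the messages within each half, and multiplies the two averages. Let $V_K$ be the mean of these $K$ products.
\item Segment $l$ also sends $[\langle A_l',A_l''\rangle]_{1/r}$, where $A_l'$ and $A_l''$ are the means of two disjoint sets of $\lfloor r/2\rfloor$ of its copies. Let $V_q$ be the group average of these messages. If $r=1$, put instead $V_q=V_{q/2}$, or $V_q=0$ when also $q=1$.
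\item Let $\hat K$ be the largest $K\in\{1,2,4,\dots,q\}$ with $V_K>Ku$. The group estimate is $V_{\hat K}^{1/2}$, or zero if there is no such $K$.
\item Let $\hat\nu$ be the median of the $T$ group estimates.
\end{enumerate}
If $m<T$, no projections are needed. Each segment forms $\lceil T/m\rceil$ disjoint batches of its copies, of the largest possible common size. It sends the median of the norms of the batch means, rounded to the grid $N^{-1/2}\mathbb Z$. Then $\hat\nu$ is the median of the $m$ messages. Throughout, we use lower medians.

The MCS estimator and retained set are
\[
\widehat\omega_j=\{f(\hat\nu_{j,1},\dots,\hat\nu_{j,s})\}^\alpha,\qquad \widehat\cM=\{j:\widehat\omega_j\ge\gamma\},
\]
with $\widehat\omega_j=0$ where $f$ is undefined. A message consists of the exponent of $\rho_l$ and the integer grid positions of the rounded values. Each integer $z$ is sent in a prefix-free code of length $2\log_2(1+|z|)+O(1)$ \citep{Elias}.

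The reason for using many scales is that $V_K$ estimates $\nu^2$ with standard deviation of order $\nu^2/\sqrt K+u\sqrt K$. A small $K$ gives too few projections, while a large $K$ leaves too little data for each. The best choice is near $\nu^2/u$, and Step 3 locates it after all messages have been sent.

\subsection{Examples and extension}

\subsubsection{Examples}\label{examples}

\begin{enumerate}
\item {\bf The measures covered by ACS.}
We have $\theta=(|\theta+1|^2-|\theta-1|^2)/4$, and $|\theta\pm1|$ is the norm of the mean of $\hat\theta\pm1$. Hence every measure $g(\theta_j)$ has the form (\ref{form}) with $\alpha=1$ and twice as many components. This includes the Pearson, Kendall, SIRS and distance correlations.

\item {\bf Distance correlation.}
Let $\chi_{x,x'}=I(x\le\cdot)-I(x'\le\cdot)\in L^2(\mathbb R)$. Then
\[
2\langle\chi_{x,x'},\chi_{z,z'}\rangle=|x-z'|+|x'-z|-|x-z|-|x'-z'|.
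\]
Let primes on random variables denote independent copies, and take $W_{j,1}=\chi_{X_j,X_j'}\otimes\chi_{Y,Y'}$. Expanding the expected inner product of two independent copies of $W_{j,1}$ gives
\[
\nu_{j,1}^2=E|X_j-X_j'||Y-Y'|+E|X_j-X_j'|\,E|Y-Y'|-2E|X_j-X_j'||Y-Y''|.
\]
This is the squared distance covariance. Define $W_{j,2}$ and $W_{j,3}$ in the same way from $(X_j,X_j)$ and $(Y,Y)$. The DC index of \citet{LLXX} is $\omega_j=\nu_{j,1}^2/(\nu_{j,2}\nu_{j,3})$, so $\alpha=2$ and $k=2$. Moreover, $E\|W_{j,h}\|^2\le2\max\{\var(X_j),\var(Y)\}$.

\item {\bf Kernel and grouped measures.}
With feature maps $\Phi$ and $\Psi$, the Hilbert--Schmidt independence criterion is $\|EW_j\|^2$ for $W_j=\{\Phi(X_j)-\Phi(X_j')\}\otimes\{\Psi(Y)-\Psi(Y')\}/2$. For a grouped feature $X_j\in\mathbb R^D$ and a centered response, the simplest measure of this type is
\begin{equation}\label{group}
\omega_j=\|E(YX_j)\|^2 .
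\end{equation}

\item {\bf SIRS correlation.}
Here $\omega_j=E\Delta_j^2(Y)$ with $\Delta_j(y)=E\{X_jI(Y<y)\}$, so the norm depends on the unknown law of $Y$. To obtain $\alpha=2$, let the segments first publish $\lfloor n/2\rfloor$ responses each, where $n\ge2$. The size of this preliminary exchange does not depend on $p$. Let $F^*$ be the empirical law of the published responses. We run MCS on the remaining observations with $W_j=X_jI(Y<\cdot)\in L^2(F^*)$.
\end{enumerate}

\subsubsection{Extension}\label{extension}

MCS sends at most $\eta\log N$ expected bits per feature and segment, for a constant $\eta$. If the average budget is only $b<\eta\log N$ bits, we run it on $\lfloor mb/(\eta\log N)\rfloor$ segments and leave the others silent. Theorem \ref{thm4} gives conditions under which no other use of the budget has a better worst-case rate.

\section{Theoretical Analysis}\label{sec3}

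We assume $n\ge k$ throughout. The following conditions are imposed for all $j$ and $h$, with a fixed $B\ge1$.
\begin{itemize}
\item[C1] $E\|W_{j,h}\|^2\le B$.
\item[C2] With $\nu_j=(\nu_{j,1},\dots,\nu_{j,s})$, we have $|f(x)-f(\nu_j)|\le B\|x-\nu_j\|_\infty$ for all $x\in[0,\infty)^s$ such that $\|x-\nu_j\|_\infty\le1/B$.
\item[C3] $\min_{j\in\cM}\omega_j\ge2cN^{-\tau}$ for some $c>0$ and $0<\tau<1$.
\end{itemize}
The conditions of \citet{LLXX} imply C1 and C2 in Example 1. We read those conditions as their proofs require: the exponential moments are two-sided, and all constants, including the lower bounds on denominators and radicands, are uniform in $j$. For DC, Conditions C1 and C2 hold as soon as the variances are bounded above and the distance variances are bounded below. Condition C3 is their signal condition with the range of $\tau$ doubled.

Below, $\eta$ denotes a sufficiently large constant depending only on $B$, $s$ and $k$, and also on $c$ when C3 is assumed. In particular it does not depend on $m$ or on the Hilbert spaces. We begin with a single component.

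\begin{proposition}\label{prop1}
Under Condition C1, for every integer $1\le T\le N/(2k)$,
\[
P\big(|\hat\nu_{j,h}-\nu_{j,h}|>\eta\sqrt{T/N}\big)\le e^{-T}.
\]
Each segment sends at most $\eta\log N$ bits in expectation for this component.
\end{proposition}

Thus the norm is estimated with the accuracy available for the whole mean from pooled data. The message has the same order of length as one real number written to precision $N^{-1/2}$. Our main bound follows.

\begin{theorem}\label{thm1}
Under Conditions C1 and C2, for every integer $1\le T\le N/\eta$,
\begin{equation}\label{main}
P\Big(\max_{1\le j\le p}\big|\widehat\omega_j^{1/\alpha}-\omega_j^{1/\alpha}\big|>\eta\sqrt{T/N}\Big)\le spe^{-T}.
\end{equation}
In particular, for a squared-norm measure, with probability at least $1-spe^{-T}$,
\begin{equation}\label{main2}
|\widehat\omega_j-\omega_j|\le2\eta\sqrt{\frac{\omega_jT}{N}}+\eta^2\frac TN\qquad\text{for all }j.
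\end{equation}
For SIRS, implemented as in Example 4 with $EX_j^2\le B$, both statements hold with $\alpha=2$ and with $3$ in place of $s$.
\end{theorem}

With $\alpha=1$ and $T$ a small multiple of $N^{1-2\tau}$, (\ref{main}) becomes (\ref{old}), now under second moments. With $\alpha=2$ and $T=\lceil2\log p\rceil$, the error at an uncorrelated feature falls from $\sqrt{\log p/N}$ to $\log p/N$.

We next ask how much of this gain ACS already has. For that we use two conditions on its representation $\omega_j=g(\theta_j)$.
\begin{itemize}
\item[A1] $E\exp(|\hat\theta_{j,h}|/B)\le3$.
\item[A2] On the ball of radius $1/B$ about $\theta_j$, the function $g$ has continuous first and second derivatives bounded by $B$. Moreover, $g(\theta_j(Q))\ge0$ whenever $Q$ is a law with bounded density relative to that of $Z_j$ and its parameter vector $\theta_j(Q)$ lies in this ball.
\end{itemize}
The second part of A2 only says that the measure remains nonnegative at nearby distributions. No norm representation is needed. Given A1, Condition A2 holds for SIRS, for DC and for the squares of the Pearson and Kendall correlations, provided the denominators are bounded below. Put $\Lambda=1$ if all kernels are bounded by $B$, and $\Lambda=\log N$ otherwise.

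\begin{theorem}\label{thm2}
(a) Under Conditions A1 and A2, for $1\le t\le N/\eta$, with probability at least $1-\eta pe^{-t}$,
\[
|\widetilde\omega_j-\omega_j|\le\eta\min\left\{\sqrt{\frac tN},\ \sqrt{\frac{\Lambda\omega_jt}{N}}+\Lambda\,\frac{\sqrt{mt}+t}{N}\right\}\qquad\text{for all }j.
\]
(b) Let $Y,X_1,\dots,X_p$ be independent uniform signs, so that all $\omega_j$ vanish. Let $\widetilde\omega_j$ be the DC estimator of \citet{LLXX}, with $n\ge3$, and let $1\le t\le m/8$ be an integer. With probability at least $1-4/m$ over the responses, the events
\[
\{\widetilde\omega_j\ge c_0\sqrt{mt}/N\},\qquad j=1,\dots,p,
\]
are conditionally independent and each has conditional probability at least $e^{-8t}$. Here $c_0>0$ is an absolute constant.
\end{theorem}

If $16\le\log p\le m$, take $t=\lfloor(\log p)/16\rfloor$ in part (b). With probability at least $1-4/m-e^{-\sqrt p}$, the largest error of ACS is then at least a constant times $\sqrt{m\log p}/N$. This matches part (a), and exceeds the bound for MCS by a factor of order $\sqrt{m/\log p}$. Taking $t=1$ shows that any threshold below $c_0\sqrt m/N$ retains, in expectation, a fixed fraction of the irrelevant features.

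For screening, call a set $S$ \emph{accurate} if $\cM\subseteq S\subseteq\{j:\omega_j\ge\gamma/2\}$. An accurate set has at most $2\sum_j\omega_j/\gamma$ elements.

\begin{theorem}\label{thm3}
Suppose Condition C3 holds and $\gamma=cN^{-\tau}$.

(a) Under Conditions C1 and C2, let $\tau<\alpha/2$ and $T=\lfloor N^{1-2\tau/\alpha}/\eta\rfloor\ge1$. Then $P(\cM\subseteq\widehat\cM)\ge1-sde^{-T}$, and $\widehat\cM$ is accurate with probability at least $1-spe^{-T}$.

(b) Under Conditions A1 and A2, let $t=\min\{N^{1-\tau}/\Lambda,\ N^{2-2\tau}/(m\Lambda^2)\}/\eta\ge1$. Then $\widetilde\cM$ is accurate with probability at least $1-\eta pe^{-t}$.
\end{theorem}

As an illustration, take DC with $m=N^\beta$ and $p$ polynomial in $N$. Bound (\ref{old}) permits $\tau<1/2$. ACS in fact works for $\tau<1-\beta/2$, and by Theorem \ref{thm2}(b) it is not accurate in general for $\tau>1-\beta/2$. MCS works for all $\tau<1$, even with two observations per segment.

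It remains to consider other procedures. In a \emph{one-round protocol with budget $b$}, segment $l$ sends a binary word $M_l$. This word may depend on all of the segment's data, on private randomness, and on a shared random element $U$ independent of the data. Given $U$, the possible words of each segment form a prefix-free set. The expected total length is at most $mpb$ under every distribution in the model. The center computes nonnegative estimates $\check\omega_j$ from $(U,M_1,\dots,M_m)$.

\begin{theorem}\label{thm4}
(a) Let $16\le p\le e^N$, and let $\omega_j$ be either DC or (\ref{group}). For any estimates based on the pooled data, there is a distribution with uniform sign marginals under which
\[
P\Big(\max_j|\check\omega_j^{1/2}-\omega_j^{1/2}|\ge\tfrac14\sqrt{\log p/N}\Big)\ge\tfrac12 .
\]
Likewise, for $\gamma=\log p/(8N)$, every screening rule fails to be accurate with probability at least $1/2$ under some such distribution with $\min_{j\in\cM}\omega_j=2\gamma$.

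(b) There are absolute constants $c_1>0$ and $p_0$ with the following property. Let $p\ge p_0$, $m\ge(\log p)^{11}$ and $b\ge1$. Consider the measure (\ref{group}) with $D=\lceil m^{1/6}\rceil$, and the model of all distributions with $\max_jE\|YX_j\|^2\le2$. For every one-round protocol with budget $b$, some distribution in the model satisfies
\begin{equation}\label{lower}
P\left(\max_j|\check\omega_j^{1/2}-\omega_j^{1/2}|\ge c_1\sqrt{\frac{\log p}{N}\Big(1+\frac{\log m}{b}\Big)}\right)\ge\frac12 .
\end{equation}
\end{theorem}

Suppose in addition that $m\ge N^\epsilon$ for a fixed $\epsilon>0$, and that $p$ is large. Apply Theorem \ref{thm1} with $T=\lceil2\log p\rceil$ to the segments kept in Section \ref{extension}. Their total sample size is of order $N\min(1,b/\log m)$, which is much larger than $T$. The resulting bound holds with probability at least $1-s/p$ and has the order in (\ref{lower}). Hence
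\[
\sqrt{\frac{\log p}{N}\Big(1+\frac{\log m}{b}\Big)}
\]
is the minimax rate over squared-norm measures satisfying C1 and C2 with $B\ge2$. In this range, order $\log m$ bits per feature and segment are necessary and sufficient for centralized accuracy.

\section{Concluding Remarks}\label{sec4}

Componentwise debiasing makes the bias small for any number of segments, but it leaves a fluctuation of order $\sqrt{m\log p}/N$ that limits the screening of weak signals. Sketching norm components at all scales removes this term. It also reduces the moment requirement to second moments.

The results have some limits. The communication lower bound concerns the class of squared-norm measures, and its proof uses grouped features of growing dimension. It does not exclude cheaper protocols for one particular measure, such as DC between scalars, or for screening at one fixed threshold. Shared randomness is treated as free, and message lengths are bounded in expectation. The fast rate for SIRS requires the preliminary exchange of responses. Finally, we have not optimized the constants or the cost of evaluating the projections, and we report no numerical experiments.

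\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

The letter $C$ denotes constants depending only on $B$, $s$ and $k$. We first analyze the selection rule in Step 3.

\begin{lemma}\label{lem1}
Let $x\ge0$, $C_0\ge1$ and $\mathcal K=\{1,2,4,\dots,q\}$. Suppose that the random variables $v_K$ satisfy
\begin{equation}\label{mom}
E(v_K-x)^2\le C_0(x+K)^2/K\quad(K\in\mathcal K),\qquad E(v_q-x)^2\le C_0(x+q).
\end{equation}
Let $\hat K$ be the largest $K\in\mathcal K$ with $v_K>K$. Put $\hat v=v_{\hat K}$, or $\hat v=0$ if there is no such $K$. Then, with $\Gamma=2\cdot10^6C_0$,
\[
P\big(|\sqrt{\hat v}-\sqrt x|>\Gamma^{3/4}\big)\le10^{-4}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem1}.}
For $K\ge2x$, Chebyshev's inequality gives $P(v_K>K)\le9C_0/K$. Summing over powers of two shows that, outside an event of probability $18C_0/\Gamma$, no $K\ge\max(2x,\Gamma)$ is selected. We work outside this event.

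Suppose $x\le\Gamma$. Then $\sum_{K<2\Gamma}E(v_K-x)^2\le18C_0\Gamma^2$. So $|v_K-x|\le\Gamma^{3/2}$ for all $K<2\Gamma$, except with probability $18C_0/\Gamma$. Either $\hat K<2\Gamma$ or $\hat v=0$. In both cases $|\sqrt{\hat v}-\sqrt x|\le|\hat v-x|^{1/2}\le\Gamma^{3/4}$.

Suppose $x>\Gamma$. Let $K_0$ be the largest element of $\mathcal K$ not exceeding $x/2$. Then $K_0>x/4$ or $K_0=q$. Hence $\mathcal K$ has at most three elements in $[K_0,2x)$, and by (\ref{mom}) each satisfies $E(v_K-x)^2\le15C_0x$. Except with probability $180C_0/\Gamma$, all of them satisfy
\[
|v_K-x|\le\sqrt{\Gamma x}/2<x/2 .
\]
In that case $v_{K_0}>x/2\ge K_0$, so $\hat K\in[K_0,2x)$. It follows that $|\sqrt{\hat v}-\sqrt x|\le|\hat v-x|/\sqrt x\le\sqrt\Gamma/2$.

In either case the total exceptional probability is at most $198C_0/\Gamma<10^{-4}$.\hfill$\Box$

\bigskip
\noindent{\bf Proof of Proposition \ref{prop1}.}
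Note that $mr\ge N/(2k)\ge T$. Suppose first that $m\ge T$, and consider one group.

Fix $K\le q/2$ and one of its blocks. Each half has $a=q/(2K)$ segments. Let $S$ and $S'$ be the averages of the $A_l$ over the two halves. The product formed in Step 1 is
\[
\Pi=\{G(S)+e\}\{G(S')+e'\}.
\]
Given the data and $G$, the rounding errors $e$ and $e'$ are independent and centered. The variance of $e$ is at most $w=\sum_l\rho_l^2/(4a^2)$, where the sum runs over the first half. Define $w'$ likewise. Then $E(\Pi\mid\text{data})=\langle S,S'\rangle$, so $E\Pi=\nu^2$. The Gaussian fourth moment gives
\[
E(\Pi^2\mid\text{data})\le3(\|S\|^2+w)(\|S'\|^2+w').
\]
We have $\rho_l^2\le4\|A_l\|^2+1/r$, $E\|A_l\|^2\le\nu^2+B/r$ and $E\|S\|^2\le\nu^2+B/(ra)$. Therefore
\[
E(\|S\|^2+w)\le2\nu^2+\frac{2B+1}{ra}=2\nu^2+2(2B+1)Ku .
\]
The two halves have independent data, and different blocks are independent. Hence
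\begin{equation}\label{VK}
E(V_K-\nu^2)^2\le C(\nu^2+Ku)^2/K,\qquad K\le q/2 .
\end{equation}

If $r\ge2$, put $r'=\lfloor r/2\rfloor\ge r/3$. The variable $\langle A_l',A_l''\rangle$ has mean $\nu^2$ and variance at most $2\nu^2B/r'+(B/r')^2$. Rounding adds at most $1/(4r^2)$. Averaging over $q$ segments gives
\begin{equation}\label{Vq}
E(V_q-\nu^2)^2\le C(\nu^2u+qu^2).
\end{equation}
If $r=1$, then $qu=1$. Since $\nu^2\le B$, (\ref{Vq}) follows from (\ref{VK}) with $K=q/2$, and it is immediate when $q=1$.

By (\ref{VK}) and (\ref{Vq}), the variables $v_K=V_K/u$ satisfy (\ref{mom}) with $x=\nu^2/u$. Lemma \ref{lem1} shows that the group estimate is within $C\sqrt u$ of $\nu$, except with probability $10^{-4}$. Also $u\le2T/(mr)\le4kT/N$. The median can fail only if at least half of the $T$ independent groups fail. This has probability at most $2^T10^{-2T}\le e^{-T}$.

Now suppose $m<T$, and put $T'=\lceil T/m\rceil\le\min(r,2T/m)$. Each batch has at least $r/(2T')\ge N/(8kT)$ copies. By Chebyshev's inequality, the norm of a batch mean is within $C\sqrt{T/N}$ of $\nu$, except with probability $10^{-4}$. A local median therefore fails with probability at most $50^{-T'}$. The final median fails with probability at most $2^m50^{-T'm/2}\le e^{-T'm}\le e^{-T}$. Rounding adds at most $N^{-1/2}$ to the error.

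It remains to count bits. Let $m\ge T$. Because $\rho_l\ge\|A_l\|$, each of the at most $\log_2m$ grid positions in Step 1 has expected absolute value at most $2$. The exponent of $\rho_l$ and the grid position in Step 2 have expected absolute value at most $Cr$. If $m<T$, the single integer sent has expectation at most $C\sqrt N$, since a median of nonnegative numbers is at most twice their mean. Jensen's inequality applied to the code length gives $C\log N$ bits in both cases.\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm1}.}
Fix $j$. By Proposition \ref{prop1}, $\max_h|\hat\nu_{j,h}-\nu_{j,h}|\le C\sqrt{T/N}\le1/B$ except with probability $se^{-T}$. Condition C2 gives
\begin{equation}\label{single}
P\big(|\widehat\omega_j^{1/\alpha}-\omega_j^{1/\alpha}|>C\sqrt{T/N}\big)\le se^{-T}.
\end{equation}
A union bound proves (\ref{main}). Inequality (\ref{main2}) follows from $|x^2-y^2|\le2y|x-y|+|x-y|^2$ for $y\ge0$.

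For SIRS, condition on the $N^*=m\lfloor n/2\rfloor\ge N/3$ published responses. Since $\|W_j\|^2\le X_j^2$, inequality (\ref{single}) holds with $s=1$, $\alpha=2$ and $\omega_j^*=\int\Delta_j^2\,dF^*$ in place of $\omega_j$. The quantity $\omega_j^*$ is an average of $N^*$ independent variables in $[0,B]$ with mean $\omega_j$. Put $\epsilon=BT/N^*$. Bernstein's inequality gives $|\omega_j^*-\omega_j|\le\sqrt{2\omega_j\epsilon}+\epsilon$, except with probability $2e^{-T}$. Treating $\omega_j\ge\epsilon$ and $\omega_j<\epsilon$ separately, we obtain $|\sqrt{\omega_j^*}-\sqrt{\omega_j}|\le3\sqrt\epsilon$. So (\ref{single}) holds with $3$ in place of $s$.\hfill$\Box$

\bigskip
The next proof bounds the variance of the linear term by the measure itself and treats the degenerate terms separately. \citet{CLV} used this division to obtain fast rates in ranking. Here the variance bound comes from nonnegativity, in the way that a nonnegative smooth function controls the square of its derivative.

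\bigskip
\noindent{\bf Proof of Theorem \ref{thm2}.}
\emph{Part (a).} Fix $j$ and drop it from the notation. For a symmetric kernel $F$ of degree $k$, let $\bar U(F)$ be the average of the local U-statistics. A kernel of lower degree is extended to degree $k$ by symmetrization, which leaves its U-statistic unchanged. We use two known facts. First, the averaging argument of \citet{Hoeffding}, as applied in the proof of Proposition 1 of \citet{LLXX}, gives
\begin{equation}\label{hoef}
E\exp\{\kappa mr\bar U(F)\}\le(Ee^{\kappa F})^{mr},\qquad\kappa\in\mathbb R .
\end{equation}
Second, if $U_n$ is a U-statistic with a bounded, completely degenerate kernel $F$ of degree $i\le k$, then
\begin{equation}\label{AG}
P\{|U_n|>C\|F\|_\infty(x/n)^{i/2}\}\le Ce^{-x},\qquad x>0;
\end{equation}
see \citet[Proposition 2.3]{AG}.

By (\ref{hoef}) and A1, $\max_h|\bar U_h-\theta_h|\le C\sqrt{t/N}$ except with probability $Ce^{-t}$. For $t\le N/\eta$, Condition A2 then yields the first bound in the minimum. By Taylor's formula it also yields
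\begin{equation}\label{taylor}
|\widetilde\omega-\omega-\bar U(H)|\le Ct/N,\qquad H=\sum_h\partial_hg(\theta)(\hat\theta_h-\theta_h).
\end{equation}

We next truncate $H$. By A1, $Ee^{2\kappa|H|}\le C$ for a constant $\kappa>0$. Choose $\Gamma=C\Lambda\ge1$ so large that $H'=HI(|H|>\Gamma)$ satisfies $Ee^{\kappa|H'|}\le1+N^{-2}$. For bounded kernels we can take $H'=0$. Then $\|H'\|_2\le C/N$. By (\ref{hoef}), $\bar U(|H'|)\le Ct/N$ except with probability $Ce^{-t}$. Thus $H$ may be replaced in (\ref{taylor}) by the centered kernel $F=H-H'+EH'$, which is bounded by $2\Gamma$. Let $F_1(z)=EF(z,Z_2,\dots,Z_k)$, define $H_1$ likewise, and put $\sigma=\|F_1\|_2$. We have $\|F_1-H_1\|_2\le C/N$.

To bound $\sigma$, let $\varphi=-\epsilon F_1/\Gamma$ for a small constant $\epsilon\le1/4$. Let $Q$ have density $1+\varphi$ relative to the law of $Z$. Expand $\prod_{i\le k}\{1+\varphi(Z_i)\}$ and apply the Cauchy--Schwarz inequality to the terms with two or more factors $\varphi$. This gives
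\[
\big|\theta_h(Q)-\theta_h-kE\{\hat\theta_h\varphi(Z_1)\}\big|\le C\|\varphi\|_2^2 .
\]
In particular $\|\theta(Q)-\theta\|\le C\|\varphi\|_2\le C\epsilon$, so A2 applies when $\epsilon$ is small. Taylor's formula gives
\[
0\le g(\theta(Q))\le\omega+kE(H_1\varphi)+C\|\varphi\|_2^2
\le\omega-\frac{k\epsilon\sigma^2}{\Gamma}+\frac{C\epsilon\sigma}{\Gamma N}+\frac{C\epsilon^2\sigma^2}{\Gamma^2}.
\]
For small $\epsilon$ the last term is at most half the size of the negative one. We conclude that $\sigma^2\le C(\Gamma\omega+N^{-2})$.

Hoeffding's decomposition on each segment reads
\[
\bar U(F)=\frac kN\sum_{i=1}^NF_1(Z_i)+\frac1m\sum_{l=1}^mR_l .
\]
Here $R_l$ is a sum of completely degenerate U-statistics of degrees $2,\dots,k$, with kernels bounded by $C\Gamma$. By Bernstein's inequality and the bound on $\sigma$, the first term is at most $C(\sqrt{\Gamma\omega t/N}+\Gamma t/N)$ in absolute value, except with probability $2e^{-t}$. Since $\min\{1,(x/n)^{i/2}\}\le x/n$ for $i\ge2$, (\ref{AG}) gives $P(|R_l|>C\Gamma x/n)\le Ce^{-x}$ for all $x>0$. The $R_l$ are independent and centered. Bernstein's inequality for sub-exponential variables therefore gives, except with probability $2e^{-t}$,
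\[
\Big|\frac1m\sum_lR_l\Big|\le\frac{C\Gamma}{n}\Big(\sqrt{\frac tm}+\frac tm\Big)=C\Gamma\,\frac{\sqrt{mt}+t}{N}.
\]
Adding these bounds and taking a union over $j$ proves (a).

\medskip
\emph{Part (b).} Drop $j$ again, and let subscripts index observations. The numerator of the estimator is $\bar U_1+\bar U_2\bar U_3-2\bar U_4$. The four kernels are the symmetrizations of
\[
|Y_1-Y_2||X_1-X_2|,\qquad|Y_1-Y_2|,\qquad|X_1-X_2|,\qquad|Y_1-Y_3||X_2-X_3|.
\]
The denominator is the geometric mean of the same expression for $(X,X)$ and for $(Y,Y)$. Let $u_X$, $u_Y$, $u_{XY}$ and $u_*$ be the aggregated U-statistics of $X_1X_2$, $Y_1Y_2$, $X_1X_2Y_1Y_2$ and $Y_1X_2X_3Y_3$. For signs, $|x-x'|=1-xx'$, and substitution gives
\[
\widetilde\omega=\frac{u_{XY}-2u_*+u_Xu_Y}{(1-u_X)(1-u_Y)} .
\]
By Chebyshev's inequality, $u_Y\le1/2$ with probability at least $1-4/m$. Condition on such responses. The estimates for different features are then independent. The denominator is at most $4$. It vanishes only if $X$ is constant on every segment, and then the numerator vanishes too. So it suffices to bound the numerator from below.

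Write $n_2=\binom n2$. The numerator equals
\[
\frac1{mn_2}\sum_{l=1}^m\ \sum_{i<i'\text{ in segment }l}w_{ii'}X_iX_{i'},\qquad w_{ii'}=Y_iY_{i'}-(Y_i+Y_{i'})\bar Y_{ii'}+u_Y,
\]
where $\bar Y_{ii'}$ is the mean of the other $n-2$ responses in the segment. If $Y_i\ne Y_{i'}$, then $w_{ii'}=u_Y-1\le-1/2$. Such pairs form a fraction $(1-u_Y)/2\ge1/4$ of all pairs in the sum. Hence at least $m/8$ segments contain at least $n_2/8$ such pairs each.

Partition all segments into $t$ classes, each containing at least $m/(16t)$ of these segments. The sum $S$ of $w_{ii'}X_iX_{i'}$ over one class is centered, with variance $\sigma^2\ge mn_2/(512t)$. It is a polynomial of degree two in independent signs, so $ES^4\le81\sigma^4$ by Bonami's lemma \citep[Section 9.1]{OD}. H\"older's inequality gives $E|S|\ge\sigma/9$, and hence $E\max(S,0)\ge\sigma/18$. By the Paley--Zygmund inequality, $P(S\ge\sigma/36)\ge1/1296>e^{-8}$. The classes are independent, so all $t$ of these events occur with probability at least $e^{-8t}$. In that case the numerator is at least
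\[
\frac{t}{36mn_2}\sqrt{\frac{mn_2}{512t}}\ge\frac{\sqrt{mt}}{576N}.
\]
This proves (b) with $c_0=1/2304$.\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm3}.}
In (a), take $\eta$ so large that the error in (\ref{single}) is at most $\gamma^{1/\alpha}/4$. With an error of this size, $\omega_j\ge2\gamma$ implies $\widehat\omega_j\ge\gamma$, and $\omega_j<\gamma/2$ implies $\widehat\omega_j<\gamma$. A union bound over $\cM$, or over all features, gives the two claims.

In (b), the choice of $t$ gives $\Lambda t/N\le N^{-\tau}/\eta$ and $\Lambda\sqrt{mt}/N\le N^{-\tau}/\sqrt\eta$. For large $\eta$, Theorem \ref{thm2}(a) and the arithmetic--geometric mean inequality give $|\widetilde\omega_j-\omega_j|\le(\omega_j+\gamma)/4$ for all $j$. The same two implications follow.\hfill$\Box$

\bigskip
The proof of Theorem \ref{thm4} needs two lemmas. Let $Z\sim N(\mu,I)$ in any finite dimension, and put $\xi=Z-\mu$. Let a discrete message $M$ be generated from $Z$ by a Markov kernel that does not depend on $\mu$. Write $p_\mu$ for the law of $M$, and define
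\[
J(\mu)=E_\mu\{E_\mu(\xi\mid M)E_\mu(\xi\mid M)^{T}\}.
\]
The support of $p_\mu$ does not depend on $\mu$, and all sums below run over it.

\begin{lemma}\label{lem2}
(i) $\tr J(\mu)$ is at most twice the entropy of $p_\mu$, measured in nats.

(ii) If $\|\mu\|,\|\zeta\|,\|\zeta'\|\le R\le1$, then
\[
\sum_y\frac{p_{\mu+\zeta}(y)p_{\mu+\zeta'}(y)}{p_\mu(y)}\le\exp\{\zeta^TJ(0)\zeta'+8R^3\}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem2}.}
Let $w=E_\mu(\xi\mid M=y)$. Jensen's inequality gives
\[
e^{\|w\|^2}\le E_\mu(e^{\langle w,\xi\rangle}\mid M=y)\le e^{\|w\|^2/2}/p_\mu(y).
\]
Thus $\|w\|^2\le2\log\{1/p_\mu(y)\}$, and averaging over $y$ proves (i).

For (ii), we first compare $J(\mu)$ with $J(0)$. For unit vectors $x$ and $z$, put
\[
S_x=E_\mu(\langle x,\xi\rangle\mid M),\qquad S_{xz}=E_\mu(\langle x,\xi\rangle\langle z,\xi\rangle-\langle x,z\rangle\mid M).
\]
Differentiating the Gaussian density in $\mu$ gives $\partial_xp_\mu=p_\mu S_x$ and $\partial_z\partial_xp_\mu=p_\mu S_{xz}$. Hence $x^TJ(\mu)x=\sum_y(\partial_xp_\mu)^2/p_\mu$. By the inequalities of H\"older and Jensen,
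\[
\sum_y\Big|\partial_z\frac{(\partial_xp_\mu)^2}{p_\mu}\Big|=E_\mu|2S_xS_{xz}-S_x^2S_z|\le2\sqrt2+E|N(0,1)|^3<5 .
\]
Integrating term by term from $0$ to $\mu$ shows that $\|J(\mu)-J(0)\|_{\rm op}\le5\|\mu\|$.

Now write $\exp(\langle\zeta,\xi\rangle-\|\zeta\|^2/2)=1+\langle\zeta,\xi\rangle+e_\zeta$. Then $Ee_\zeta=0$ and $Ee_\zeta^2=e^{\|\zeta\|^2}-1-\|\zeta\|^2\le R^4$. The conditional expectation of this expression given $M$ is $p_{\mu+\zeta}(M)/p_\mu(M)$. By the Cauchy--Schwarz inequality, the sum in (ii) is therefore at most
\[
1+\zeta^TJ(\mu)\zeta'+2R^3+R^4\le1+\zeta^TJ(0)\zeta'+8R^3 .
\]
The inequality $1+x\le e^x$ finishes the proof.\hfill$\Box$

\bigskip
From now on let $D=\lceil m^{1/6}\rceil$ and $R=m^{-1/3}$, and write $\mu^\circ=\mu I(\|\mu\|\le2R)$ for $\mu\in\mathbb R^D$. Take $m$ kernels as above, with matrices $J_l(\cdot)$. Let $P_\mu$ be the joint law of their messages when the inputs are independent $N(\mu^\circ,I_D)$ vectors. Let $P^v$ be the mixture of $P_\mu$ over $\mu\sim N(0,vI_D)$.

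\begin{lemma}\label{lem3}
Let $\lambda_1,\dots,\lambda_D$ be the eigenvalues of $J=\sum_lJ_l(0)$. If $m$ exceeds an absolute constant, $0<v\le m^{-6/7}$ and $0<\delta\le v/2$, then
\[
\KL(P^{v+\delta},P^v)\le10+\delta^2\sum_i\min(\lambda_i,1/v)^2 .
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem3}.}
Let $\mathcal E$ be the span of the eigenvectors with $\lambda_i>1/v$. Let $\pi_0=N(0,vI_D)$. Let $\pi_1$ be the centered Gaussian law with variance $v+\delta$ on $\mathcal E$ and variance $v$ on $\mathcal E^\perp$. Let $\zeta$ be an independent centered Gaussian vector in $\mathcal E^\perp$ with variance $\delta$ in each direction. If $\mu\sim\pi_1$, then $\mu+\zeta\sim N(0,(v+\delta)I_D)$. Data processing and the chain rule give
\begin{equation}\label{chain}
\KL(P^{v+\delta},P^v)\le\KL(\pi_1,\pi_0)+E_{\mu\sim\pi_1}\KL(E_\zeta P_{\mu+\zeta},P_\mu).
\end{equation}
The first term is
\[
\tfrac12\dim\mathcal E\,\{\delta/v-\log(1+\delta/v)\}\le\delta^2\dim\mathcal E/v^2 .
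\]

We have $R^2/(vD)\ge m^{1/42}/2$. So for large $m$, a centered Gaussian vector in $\mathbb R^D$ with covariance at most $2vI_D$ has norm above $R$ with probability at most $e^{-D}$. The divergence between any two of the laws $P_\mu$ is at most $m(4R)^2/2=8m^{1/3}$. By convexity, we may therefore restrict the second term of (\ref{chain}) to $\|\mu\|\le R$ and condition $\zeta$ on $\|\zeta\|\le R$, at an additive cost of at most $16m^{1/3}e^{-D}$.

Let $\bar P$ be the mixture of $P_{\mu+\zeta}$ under this conditioning, and let $\zeta'$ be an independent copy of $\zeta$. Apply Lemma \ref{lem2}(ii) to each segment and use $mR^3=1$. This gives
\[
1+\chi^2(\bar P,P_\mu)\le\frac{e^8E\exp(\zeta^TJ\zeta')}{(1-e^{-D})^2}=\frac{e^8}{(1-e^{-D})^2}\prod_{\lambda_i\le1/v}(1-\delta^2\lambda_i^2)^{-1/2}.
\]
In the product $\delta\lambda_i\le1/2$. Since $\KL\le\log(1+\chi^2)$, we obtain
\[
\KL(\bar P,P_\mu)\le8-2\log(1-e^{-D})+\delta^2\sum_{\lambda_i\le1/v}\lambda_i^2 .
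\]
For large $m$ the two terms involving $e^{-D}$ sum to at most $2$, and the lemma follows.\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm4}.}
We use Fano's inequality in the following form, which results from data processing and the convexity of the binary divergence. If $p^{-1}\sum_jQ_j(E_j)\le y<1$, then
\begin{equation}\label{fano}
\frac1p\sum_jQ_j'(E_j)\le\frac{p^{-1}\sum_j\KL(Q_j',Q_j)+\log2}{\log(1/y)} .
\end{equation}

\emph{Part (a).} Let $Y$ be a uniform sign and $X_i=Y\varepsilon_i$, where the $\varepsilon_i$ are further independent signs. Under $Q_j'$, let $E\varepsilon_j=\epsilon=\sqrt{\log p/(4N)}$ and $E\varepsilon_i=0$ for $i\ne j$. For both measures, $\cM=\{j\}$, $\omega_j=\epsilon^2$ and $\omega_i=0$ for $i\ne j$. Let every $Q_j$ be the law of the sample when all $\varepsilon_i$ are centered. Then $\KL(Q_j',Q_j)\le N\epsilon^2=(\log p)/4$. By (\ref{fano}) with $y=1/p$, no rule identifies $j$ with average probability above $1/2$. But $j$ is identified by any estimates of the $\omega_i^{1/2}$ with errors below $\epsilon/2$, and also by any accurate set.

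\medskip
\emph{Part (b).} By increasing $p_0$ we may assume that both $p$ and $m$ are large. Let $\mathcal V$ be the set of integer powers of two in $[m^{-9/10},m^{-6/7}]$. Its cardinality $L$ is of order $\log m$. If $b>L$, the claim follows from part (a), with each feature placed on the first coordinate axis. So assume $1\le b\le L$, and put
\[
a^2=\frac{L\log p}{160\,mb}.
\]
Since $\log p\le m^{1/11}$, we have $a\sqrt v\le v/2$ for all $v\in\mathcal V$.

\emph{The distributions.} Given $\mu_1,\dots,\mu_p\in\mathbb R^D$, let $Y$ be a uniform sign and
\[
X_j=Y(\mu_j^\circ/\sqrt n+\varepsilon_j)/\sqrt D,
\]
with independent $\varepsilon_j\sim N(0,I_D)$. This law belongs to the model, and $\sqrt{n\omega_j}=\|\mu_j^\circ\|/\sqrt D$. On segment $l$, the vectors $Z_{l,j}=\sqrt{D/n}\sum_iY_iX_{ij}$ are independent $N(\mu_j^\circ,I_D)$. The responses and the deviations of the $Y_iX_{ij}$ from their segment means are independent of these vectors, and their law does not involve the $\mu_j$. Hence, given $U$, the message $M_l$ is generated from $(Z_{l,1},\dots,Z_{l,p})$ by a fixed Markov kernel. Given also $\mu_{-j}=(\mu_i)_{i\ne j}$, it is generated from $Z_{l,j}$ by a fixed Markov kernel.

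Draw independent labels $v_1,\dots,v_p$. Each is zero with probability $1-p^{-1/2}$ and otherwise uniform on $\mathcal V$. Then draw $\mu_j\sim N(0,v_jI_D)$ independently. Let $Q$ be the resulting law of the labels, $U$ and the messages. Let $Q_j$ be $Q$ conditioned on $v_j\ne0$. Define $Q_j'$ in the same way as $Q_j$, except that $\mu_j$ has variance $v_j+a\sqrt{v_j}$.

\emph{The information budget.} Fix $U$ and $(\mu_1,\dots,\mu_p)$, and apply Lemma \ref{lem2}(i) in dimension $pD$ to segment $l$. The $j$th diagonal block $J_{l,j}$ of its matrix is the matrix of the kernel from $Z_{l,j}$ to $M_l$, evaluated at $\mu_j^\circ$. The entropy of a prefix-free word is at most its expected length. Summing over $l$ and averaging over $U$ gives
\[
E_U\sum_j\sum_l\tr J_{l,j}\le2mpb .
\]
Let $J^{(j)}$ be the value of $\sum_lJ_{l,j}$ when $\mu_j$ is set to zero. It depends only on $(U,\mu_{-j})$. Under the prior, $\mu_j=0$ has probability at least $1/2$, independently of $(U,\mu_{-j})$. Therefore
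\begin{equation}\label{budget}
\frac1p\sum_jE\,\tr J^{(j)}\le4mb .
\end{equation}

\emph{Averaging over scales.} The labels, $U$ and $\mu_{-j}$ have the same joint law in the constructions of $Q_j$ and $Q_j'$. Condition on them and apply Lemma \ref{lem3} with $\delta=a\sqrt{v_j}$. With $\lambda_i$ the eigenvalues of $J^{(j)}$, which are independent of $v_j$, we obtain
\[
\KL(Q_j',Q_j)\le10+\frac{a^2}{L}E\sum_i\sum_{v\in\mathcal V}v\min(\lambda_i,1/v)^2 .
\]
An eigenvalue $\lambda$ contributes appreciably only at the scales near $1/\lambda$. Indeed, summing two geometric series gives
\[
\sum_{v\in\mathcal V}v\min(\lambda,1/v)^2=\sum_{v\le1/\lambda}v\lambda^2+\sum_{v>1/\lambda}\frac1v\le4\lambda .
\]
Together with (\ref{budget}), this yields
\begin{equation}\label{avgKL}
\frac1p\sum_j\KL(Q_j',Q_j)\le10+\frac{16a^2mb}{L}=10+\frac{\log p}{10}.
\end{equation}

\emph{Reduction to identification.} Let $E_j$ be the event that $j$ is the only index $i$ with $\sqrt{n\check\omega_i}>\sqrt{v_i}+a/5$. These events are disjoint, and $Q_j(E_j)\le\sqrt p\,Q(E_j)$. So (\ref{fano}) applies with $y=p^{-1/2}$. By (\ref{avgKL}), for large $p$,
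\begin{equation}\label{quarter}
\frac1p\sum_jQ_j'(E_j)\le\frac14 .
\end{equation}

In the construction of $Q_j'$, condition on the labels and let $w_i\le2m^{-6/7}$ be the variance of $\mu_i$. A standard Gaussian vector $\xi\in\mathbb R^D$ satisfies $P(|\|\xi\|-\sqrt D|>x)\le2e^{-c'x^2}$ for an absolute $c'>0$ \citep[Theorem 3.1.1]{Ver}. For $w_i>0$, the assumption $b\le L$ gives $Da^2/w_i\ge m^{1/42}(\log p)/320$. Also $P(\mu_i^\circ\ne\mu_i)\le e^{-D}$, and $\log p\le m^{1/11}$. A union bound shows that, with probability at least $3/4$,
\[
|\sqrt{n\omega_i}-\sqrt{w_i}|\le a/10\qquad\text{for all }i .
\]
Here $w_i=v_i$ for $i\ne j$, while $\sqrt{w_j}-\sqrt{v_j}\ge a/(1+\sqrt{3/2})>2a/5$. On this event, therefore, $E_j$ occurs whenever
\[
\max_i|\check\omega_i^{1/2}-\omega_i^{1/2}|<\frac{a}{10\sqrt n}=\frac1{10}\sqrt{\frac{L\log p}{160\,Nb}} .
\]
By (\ref{quarter}), the last inequality fails with probability at least $1/2$, on average over $j$ and the prior. It therefore fails with probability at least $1/2$ under some distribution in the model. Since $L/b$ is at least a constant multiple of $1+\log m/b$, this proves (\ref{lower}).\hfill$\Box$

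\end{document}
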